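# The Exact Threshold for Selecting Collinear Variables in Random-Coefficient Multivariate Regression for Large Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual selection criteria judge a regressor by the part of it that the other regressors leave unexplained, and this part vanishes under exact multicollinearity. We show that a large number of responses can remove the obstacle, even if the error covariance matrix $\Sigma$ is arbitrary and unknown. We study the normal model whose coefficient rows are independent $\mathcal N_p(0,\gamma_j\Sigma)$, the prior behind ridge regression. The dimension $p$ is at least proportional to the sample size $n$ and may exceed it.

Let $R$ be the correlation matrix of the $K\to\infty$ regressors, and put $G=R\circ R-\mathbf 1\mathbf 1'/n$. Assume that $\lambda_{\min}(G)\ge K^{-o(1)}$, that $\|R\|\le n^{1/2-\delta}$, and that the standardized signals are at most $n^{\delta/2}$. Then the minimax threshold for selecting the true model among all subsets is
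$$\gamma_j=4\sqrt{(G^{-1})_{jj}\log K/p_*},\qquad p_*\sim\tfrac n3\{1-(1-p/n)_+^3\},$$
and an explicit step-down criterion attains it. The matrix $R$ may be singular, and the number of true variables may be of order $n^{3/2-\delta}$. Affine invariant criteria miss the threshold when $p/n\to c\in(0,1)$, and they are useless when $p\ge n$.

For designs of rank $o(n/\log n)$ with $\log K=o(n)$, we prove a selection guarantee that needs no conditioning assumption and no upper bound on the signals. When $p$ plus the rank stays below a fixed fraction of $n$, we also treat fixed coefficients with nearly orthogonal rows, without the sharp constant.

*Key words and phrases:* Hadamard product, large dimension, minimax threshold, multicollinearity, multivariate linear regression model, ridge regression, selection of variables.

## 1 Introduction

Suppose that $p$ responses and $K$ regressors are recorded on $n$ units, and that

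$$\text{Full Model:}\qquad Y=X\beta+E. \tag{1}$$

Here $Y=(y_1,\dots,y_p)$ is $n\times p$, and the rows of $E$ are independent $\mathcal N_p(0,\Sigma)$ with $\Sigma$ unknown and positive definite. The known matrix $X=(x_1,\dots,x_K)$ has columns of unit length and rank $r$. We write $R=X'X$. The task is to find the set $J_*$ of nonzero rows of $\beta$.

Srivastava and Kubokawa (2010) took up this task for $p/n\to c\in(0,1)$. They derived AIC and $C_p$ from a ridge-type estimator of $\Sigma$. For collinear regressors they added a ridge estimator of $\beta$, which gave their *double ridge criteria*. Their theorems concern the bias of the criteria, and their evidence that the true model is found under multicollinearity is numerical.

Consistency for large $p$ has since been studied by Yanagihara, Wakaki and Fujikoshi (2015), Oda and Yanagihara (2020), and Bai, Choi, Fujikoshi and Hu (2022, 2023), among others. In that work $X$ has full column rank. The signal of variable $j$ is measured after division by the variance inflation factor $(R^{-1})_{jj}$, so it disappears as $x_j$ approaches the span of the other columns.

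For unrestricted $\beta$ this is unavoidable, because an exact linear relation among the columns lets different models have the same mean. We therefore consider the prior that underlies ridge regression:

$$\text{Ridge Model:}\qquad \beta_j\sim\mathcal N_p(0,\gamma_j\Sigma),\quad\gamma_j\ge0,\quad j=1,\dots,K, \tag{2}$$

where the rows $\beta_j$ are independent of each other and of $E$. The Bayes estimator of $\beta$ is then ridge regression with parameter $1/\gamma_j$ for variable $j$. The estimator in the double ridge criteria corresponds to $\gamma_j\in\{0,1/\tau\}$. The vector $\gamma$ is unknown, $J_*=\{j:\gamma_j>0\}$, and $k=|J_*|$. Under (2),

$$Y\sim\mathcal N_{n,p}(0,\Psi,\Sigma),\qquad \Psi=\Psi(\gamma)=I_n+\sum_j\gamma_jx_jx_j'. \tag{3}$$

A linear relation among the vectors $x_j$ need not hold among the matrices $x_jx_j'$, whose Gram matrix is the Hadamard square $R\circ R$. This is classical in variance component estimation (Rao, 1971). It has also been exploited in sparse recovery from multiple measurement vectors, which is the closest earlier work. See Wipf and Rao (2007), Pal and Vaidyanathan (2015), Fengler et al. (2021), and Khanna and Murthy (2022), where more active variables than observations are recovered. In that literature the columns of $Y$ are independent and identically distributed, so the dependence among the responses is known. In (3) it is completely unknown, and when $r=n$ no residual degrees of freedom are left for estimating it.

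In this paper we find exactly how much signal is needed in (3), for fixed designs that satisfy two spectral conditions and may be exactly collinear. The design enters through the inverse of its centered Hadamard square. The unknown covariance enters through an effective number of responses,

$$p_*=\sum_{t=1}^{\min(p,n)}\theta_t^2=\frac n3\Big\{1-\Big(1-\frac pn\Big)_+^3\Big\}+O(1),\qquad \theta_t=\frac{n-t+1}{n}. \tag{4}$$

Our criterion applies Rao's quadratic estimation to one response at a time, in the step-down manner of Roy (1958). Its optimality is proved by reduction to the triangular group, as in James and Stein (1961).

Section 2 gives the criterion and the theorems, and Section 3 gives the proofs. Section 4 works out two collinear designs, and Section 5 discusses the limits of the results. Three lemmas are proved in the Appendix.

## 2 Selection procedures and thresholds

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}AB$ for symmetric matrices. The projection onto the column space of $X$ is $H$. Throughout, $c_0>0$ is fixed and

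$$n\to\infty,\qquad p\ge c_0n,\qquad K\to\infty,\qquad \log K=o(n). \tag{5}$$

The quantities $X$, $\gamma$ and $\Sigma$ may change arbitrarily with $n$, so the results are uniform in them.

### 2.1 A step-down criterion

Put $N_0=I_n$, $N_j=x_jx_j'$ and $\gamma_0=1$. For a matrix $W$ with $n$ columns, let $D_j(W)$ be the Frobenius distance from $WN_jW'$ to the span of $\{WN_lW':0\le l\le K,\ l\ne j\}$. The *standardized signal* of variable $j$ is

$$\mu_j(\gamma)=\gamma_j\,D_j(\Psi^{-1/2})\sqrt{p_*/2}. \tag{6}$$

The criterion uses a positive definite working matrix $\Psi_0$, which may depend on the first $m_0$ responses. Fix $0<\varepsilon\le1/2$, and let $\mathcal T=\{t:m_0<t\le\min(p,(1-\varepsilon)n)\}$.

For $t\in\mathcal T$, put $d_t=n-t+1$. Let the $d_t$ columns of $Q_t$ be an orthonormal basis of $\{y_1,\dots,y_{t-1}\}^\perp$, and set
$$W_t=(Q_t'\Psi_0Q_t)^{-1/2}Q_t',\qquad u_t=W_ty_t/\|W_ty_t\|.$$
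Take the least squares residual of $W_tN_jW_t'$ on the matrices $W_tN_lW_t'$, $l\neq j$. Let $B_{tj}$ be this residual scaled to unit Frobenius norm, with $B_{tj}=0$ if the residual vanishes. Define

$$Z_j=\frac1{\sqrt{2p_*}}\sum_{t\in\mathcal T}\theta_t\,d_t\,u_t'B_{tj}u_t,\qquad \widehat J=\big\{j:Z_j>(1+\varepsilon)\sqrt{2\log K}\big\}. \tag{7}$$

The computation involves only linear algebra, with no search over subsets and no estimator of $\Sigma$.

When $r$ is small relative to $n$, we take $m_0=\lceil\sqrt{rn}\,\rceil$, $Y_0=(y_1,\dots,y_{m_0})$ and

$$\Psi_0=\frac n{m_0}HY_0\{Y_0'(I-H)Y_0\}^{-1}Y_0'H+I-H. \tag{8}$$

### 2.2 Selection under arbitrary multicollinearity

Let $\mathcal L(\gamma)$ be the span of $\Psi^{-1/2}N_j\Psi^{-1/2}$, $0\le j\le K$. For an orthonormal basis $(B_i)$ of this space, put $\kappa(\gamma)=\|\sum_iB_i^2\|$. This number does not depend on the basis.

**Theorem 2.1** *Assume (3), (5) and one of the following conditions.*

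(A) *$r\log n=o(n)$, and $\Psi_0$ is given by (8).*

(B) *$\kappa(\gamma)\log n=o(n)$, $m_0=0$, and $\Psi_0$ is a nonrandom matrix such that the ratio of the extreme eigenvalues of $\Psi_0^{-1}\Psi$ tends to one.*

*Then, with probability tending to one, $\widehat J\subset J_*$ and $\widehat J$ contains every $j\in J_*$ with*
$$\mu_j(\gamma)\ge(1+3\varepsilon)\big(\sqrt{2\log K}+\sqrt{2\log k}\big).$$

Case (A) restricts only the rank of $X$. The linear relations among the regressors, the sizes of the $\gamma_j$ and the matrix $\Sigma$ are all arbitrary.

The next result shows that (6) is the right measure of signal at a model containing all the variables, however strong they are. We write $\Phi$ for the standard normal distribution function.

**Theorem 2.2** *Assume (3) and (5). Let $N_0,\dots,N_K$ be linearly independent, and let all $\gamma_l$ be positive. Let $j$ minimize $\mu_l(\gamma)$ over $1\le l\le K$, and suppose that $\mu_j(\gamma)$ is bounded and smaller than $\mu_0(\gamma)$. Then there is $\gamma'\ge0$ with $\gamma_j'=0$ such that every selection rule $\widetilde J$ satisfies*
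$$\sup_\Sigma P_{\gamma,\Sigma}(j\notin\widetilde J)+\sup_\Sigma P_{\gamma',\Sigma}(j\in\widetilde J)\ge2\Phi(-\mu_j(\gamma)/2)-o(1).$$

Since $\mu_0(\gamma)^2\ge(n-r)p_*/2$, the condition on $\mu_0$ holds for large $n$ whenever $r<n$.

### 2.3 The exact threshold

Let $G=R\circ R-\mathbf 1\mathbf 1'/n$, the Gram matrix of $F_j=x_jx_j'-I_n/n$. Assume that for a fixed $\delta\in(0,1/2)$,

$$\lambda\equiv\lambda_{\min}(G)\ge K^{-o(1)},\qquad \|R\|\le n^{1/2-\delta}. \tag{9}$$

No lower bound is placed on the eigenvalues of $R$. Put $V_j=(G^{-1})_{jj}$, so that $V_j=D_j(I_n)^{-2}$, and define
$$\mathcal G(\mu)=\Big\{\gamma:\ \text{for each } j,\ \gamma_j=0\ \text{ or }\ \mu\le\gamma_j\sqrt{p_*/(2V_j)}\le n^{\delta/2}\Big\}.$$
A rule is called *affine invariant* if it is unchanged by $Y\mapsto YT$ for every nonsingular $T$. The AIC, $C_p$ and knock-one-out criteria built on the usual residual covariance matrix are examples.

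**Theorem 2.3** *Assume (3), (5) and (9), and fix $0<\epsilon<1$.*

(i) *If $\mu\ge(1+\epsilon)\sqrt{8\log K}$, the rule (7) with $\Psi_0=I_n$, $m_0=0$ and $\varepsilon=\epsilon/4$ satisfies*
$$\inf_{\gamma\in\mathcal G(\mu)}\inf_\Sigma P_{\gamma,\Sigma}(\widehat J=J_*)\to1.$$

(ii) *If $\mu\le(1-\epsilon)\sqrt{8\log K}$, every rule satisfies*
$$\inf_{\gamma\in\mathcal G(\mu)}\inf_\Sigma P_{\gamma,\Sigma}(\widetilde J=J_*)\to0. \tag{10}$$

(iii) *If $p\le(1-c_0)n$, every affine invariant rule satisfies (10) as soon as*
$$\mu\le(1-\epsilon)\sqrt{8\log K}\,\sqrt{p_*/\{p(1-p/n)\}}.$$
*If $p\ge n$, every such rule satisfies (10) for all $\mu\le n^{\delta/2}$.*

In terms of the ridge parameters, the threshold is $\gamma_j=4\sqrt{V_j\log K/p_*}$. The constant $\sqrt{8\log K}$ is the familiar one for a normal sequence model with unrestricted support.

For $p/n\to c\in(0,1)$ we have $p_*\sim p(1-c+c^2/3)$, which exceeds $p(1-c)$. Affine invariance therefore loses information for every such $c$. At $n=76$ and $p=65$, the extreme case simulated by Srivastava and Kubokawa (2010), the leading terms of the two effective dimensions are $25.3$ and $9.4$.

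On $\mathcal G(\mu)$ we have $\mu_j(\gamma)=(1+o(1))\gamma_j\sqrt{p_*/(2V_j)}$, as shown in Section 3.2. Theorems 2.1(A) and 2.3(ii) therefore give a threshold with no upper bound on the signals.

**Corollary 2.1** *Assume (3), (5), (9) and $r\log n=o(n)$. On the class of all $\gamma$ with $\min_{j\in J_*}\mu_j(\gamma)\ge\mu$, selection that is consistent uniformly in $(\gamma,\Sigma)$ is possible if $\mu\ge(1+\epsilon)\sqrt{8\log K}$. It is impossible if $\mu\le(1-\epsilon)\sqrt{8\log K}$.*

### 2.4 An extension to fixed coefficients

The role of $R\circ R$ does not depend on the particular form (2). Let $\beta$ be any normally distributed matrix independent of $E$, a fixed matrix being a special case. Put
$$\Theta=\mathrm E[\beta\Sigma^{-1}\beta']/p,\qquad J_*=\{j:\Theta_{jj}>0\}.$$
Suppose that $R\circ R$ is nonsingular, and define
$$v_j=\{(R\circ R)^{-1}\}_{jj},\qquad A_j=\sum_l\{(R\circ R)^{-1}\}_{jl}\,x_lx_l',\qquad b_j=\sum_{i\ne l}\Theta_{il}\,x_i'A_jx_l.$$
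With $S=Y'(I-H)Y$, consider
$$\widetilde\gamma_j=\Big\langle A_j,\ \frac{n-r-p-1}{p}HYS^{-1}Y'H-H\Big\rangle.$$

**Theorem 2.4** *Assume (1), (5) and $p+r\le(1-c_0)n$. Let*
$$L\ge1+\|X\,\mathrm E[\beta]\,\Sigma^{-1/2}\|^2/p+\|\operatorname{Cov}(\operatorname{vec}X\beta\Sigma^{-1/2})\|.$$
*There is a constant $C$, depending only on $c_0$, such that the following holds with $s_j=CL\sqrt{v_j\log K/n}$. If $|b_j|\le s_j$ for all $j$, and $\Theta_{jj}>4s_j$ for all $j\in J_*$, then $\{j:\widetilde\gamma_j>2s_j\}=J_*$ with probability tending to one.*

We have $b_j=0$ if the rows of $\beta$ are independent and centered, whatever their covariance matrices. We also have $b_j=0$ if they are fixed and orthogonal in the metric $\Sigma^{-1}$. In general $|b_j|\le\sqrt{v_j}\,\|X(\Theta-\operatorname{diag}\Theta)X'\|_F$. This rule requires a known bound $L$.

## 3 Proofs of the main results

Below, $C$ and $c$ denote positive constants that may change from line to line. We use the standard fact that the singular values of an $a\times b$ standard normal matrix, $a\ge b$, lie in $[\sqrt a-\sqrt b-x,\sqrt a+\sqrt b+x]$ with probability at least $1-2e^{-x^2/2}$.

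### 3.1 Proof of Theorem 2.1

Write $\Sigma=T'T$ with $T$ upper triangular. Then $Y=\Psi^{1/2}\Xi T$, where $\Xi=(\xi_1,\dots,\xi_p)$ is standard normal. The span of $y_1,\dots,y_{t-1}$ equals that of $\Psi^{1/2}\xi_1,\dots,\Psi^{1/2}\xi_{t-1}$. Hence $Q_t'y_t=T_{tt}Q_t'\Psi^{1/2}\xi_t$, and

$$Q_t'y_t\mid y_1,\dots,y_{t-1}\ \sim\ \mathcal N(0,\,T_{tt}^2\,Q_t'\Psi Q_t). \tag{11}$$

*The working matrix.* In case (A), $\Psi$ commutes with $H$ and $\Psi(I-H)=I-H$. If $\Xi_0$ denotes the first $m_0$ columns of $\Xi$, then
$$\Psi^{-1/2}\Psi_0\Psi^{-1/2}=\frac n{m_0}H\Xi_0\{\Xi_0'(I-H)\Xi_0\}^{-1}\Xi_0'H+I-H.$$
Since $r/m_0\to0$ and $m_0/n\to0$, this matrix differs from $I$ by $o_P(1)$ in operator norm.

Moreover, $\mathcal L(\gamma)$ lies in the span of $I-H$ and the symmetric matrices supported on the range of $H$. Enlarging a space can only increase $\sum_iB_i^2$, so $\kappa(\gamma)\le(r+1)/2$.

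Thus, in both cases, $\kappa(\gamma)\log n=o(n)$. There is also a sequence $\eta\to0$ such that

$$a_-\Psi_0\le\Psi\le a_+\Psi_0\quad\text{for some }a_\pm>0\text{ with }a_+/a_-\le1+\eta, \tag{12}$$

on an event that depends only on $y_1,\dots,y_{m_0}$ and has probability tending to one. We work on this event.

*The noise.* Put $a_t=\operatorname{tr}(W_t\Psi W_t')/d_t$ and $\Psi_t=W_t\Psi W_t'/a_t$. Then $\operatorname{tr}\Psi_t=d_t$, $\|\Psi_t-I\|\le\eta$ and $a_t\le a_+$. By (11), $u_t$ is conditionally the direction of a $\mathcal N(0,\Psi_t)$ vector.

The matrix $B_{tj}$ depends only on $y_1,\dots,y_{t-1}$, and it is orthogonal to $W_tN_lW_t'$ for $l\ne j$. Therefore $\langle B_{tj},\Psi_t\rangle=\gamma_jD_j(W_t)/a_t$, and

$$Z_j=\frac{\gamma_j}{\sqrt{2p_*}}\sum_{t\in\mathcal T}\frac{\theta_tD_j(W_t)}{a_t}+U_j,\qquad U_j=\sum_{t\in\mathcal T}\frac{\theta_t}{\sqrt{2p_*}}\big\{d_tu_t'B_{tj}u_t-\langle B_{tj},\Psi_t\rangle\big\}. \tag{13}$$

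Apply Lemma A.1 conditionally to the terms of $U_j$, one after another. Since $d_t\ge\varepsilon n$, $p_*\asymp n$ and $\sum_{t\in\mathcal T}\theta_t^2\le p_*$, we get
$$\log \mathrm E\,e^{sU_j}\le o(|s|)+(1+o(1))s^2/2\qquad\text{for } s=o(\sqrt n).$$
Hence, uniformly in $j$,

$$P(\pm U_j>x)\le\exp\{-(1-o(1))x^2/2\}\qquad\text{for }1\le x=o(\sqrt n). \tag{14}$$

*The signal.* Let $P_t$ be the projection onto $\{\xi_1,\dots,\xi_{t-1}\}^\perp$. It is uniformly distributed among the projections of rank $d_t$. By (12),
$$W_t'W_t\ge a_-Q_t(Q_t'\Psi Q_t)^{-1}Q_t'=a_-\Psi^{-1/2}P_t\Psi^{-1/2}.$$
For symmetric $N$, the quantity $\|WNW'\|_F^2=\operatorname{tr}(W'WN)^2$ is increasing in $W'W$. It follows that
$$\|W_tNW_t'\|_F\ge a_-\|P_t\Psi^{-1/2}N\Psi^{-1/2}P_t\|_F.$$

Use Lemma A.2 with $x=\{\kappa(\gamma)\log n/n\}^{1/4}$, take a union bound over $t$, and recall that $\theta_t\ge\varepsilon$. With probability tending to one, for all $t\in\mathcal T$ and all $B\in\mathcal L(\gamma)$,
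$$\|P_tBP_t\|_F\ge(1-o(1))\theta_t\|B\|_F.$$
Minimizing over the residuals that define $D_j$ gives
$$D_j(W_t)/a_t\ge(1-o(1))\,\theta_t\,D_j(\Psi^{-1/2})\qquad\text{for all } j \text{ and all } t\in\mathcal T.$$
Also $\sum_{t\in\mathcal T}\theta_t^2\ge(1-\varepsilon^3-o(1))p_*$. So the first term of $Z_j$ in (13) is at least $(1-\varepsilon^3-o(1))\mu_j(\gamma)$.

*Conclusion.* If $\gamma_j=0$, then $Z_j=U_j$. By (14) and a union bound, $\widehat J\subset J_*$ with probability tending to one.

For the true variables, use (14) with
$$x=(1+\varepsilon/2)\sqrt{2\log k}+(\varepsilon/2)\sqrt{2\log K}.$$
Then $\min_{j\in J_*}U_j\ge-x$ with probability tending to one. Since $(1-\varepsilon^3)(1+3\varepsilon)>1+2\varepsilon$, every variable with the stated signal is selected. ∎

### 3.2 Proofs of Theorems 2.2 and 2.3

*Proof of Theorem 2.3(i).* From (9) we have $K\le n\|R\|\le n^{3/2}$ and $1\le V_j\le1/\lambda=n^{o(1)}$. For $\gamma\in\mathcal G(\mu)$ and large $n$,

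$$\|\Psi-I\|\le\|R\|\max_j\gamma_j\le n^{-\delta/3}. \tag{15}$$

In particular $D_j(\Psi^{-1/2})=(1+o(1))V_j^{-1/2}$.

It remains to bound $\kappa$. For a unit vector $v$, the sum $\sum_i\|B_iv\|^2$ is the squared Hilbert–Schmidt norm of the map $B\mapsto Bv$ on $\mathcal L(\gamma)$. Since $\mathcal L(\gamma)=\Psi^{-1/2}\mathcal L(0)\Psi^{-1/2}$ and $\Psi\ge I$, it follows that $\kappa(\gamma)\le\|\Psi\|^2\kappa(0)$.

An orthonormal basis of $\mathcal L(0)$ consists of $I/\sqrt n$ and the matrices $\sum_l(G^{-1/2})_{il}F_l$. Hence
$$\kappa(0)\le\frac1n+\frac1\lambda\sup_{\|v\|=1}\sum_l\|F_lv\|^2\le\frac1n+\frac{\|R\|+K/n^2}{\lambda}=O(\sqrt n).$$
Theorem 2.1(B) now applies, with $k\le K$. ∎

*Reduction by invariance.* The nonsingular upper triangular matrices form a solvable, hence amenable, group. It acts by $Y\mapsto YT$, leaves $\gamma$ fixed, and acts transitively on $\Sigma$.

We use the Hunt–Stein theorem for a finite decision space (Kiefer, 1957; Bondar and Milnes, 1981). For every rule $\widetilde J$, it gives an invariant randomized rule $J^\circ$ such that
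$$P_\gamma(J^\circ\in\mathcal A)\ge\inf_\Sigma P_{\gamma,\Sigma}(\widetilde J\in\mathcal A)$$
for every $\gamma$ and every collection $\mathcal A$ of models.

An invariant rule depends only on the *flag*, that is, the sequence of subspaces $\operatorname{span}(y_1,\dots,y_t)$ for $t\le\min(p,n-1)$. An affine invariant rule depends only on the *subspace* $\operatorname{span}(y_1,\dots,y_p)$. The laws of these statistics are free of $\Sigma$, and they do not change when $\Psi$ is multiplied by a constant. Lemma A.3 expands their likelihood ratios.

*Proof of Theorem 2.2.* Put $M_l=\Psi^{-1/2}N_l\Psi^{-1/2}$ and $D_l=D_l(\Psi^{-1/2})$, so that $I=\sum_{l\ge0}\gamma_lM_l$. Let $M=M_j+\sum_{l\ne j}h_lM_l$ be the least squares residual of $M_j$, with $\|M\|_F=D_j$.

By the definition of $D_l$, we have $|h_l|D_l\le D_j$. Hence $|\gamma_jh_l|\le\gamma_l\,\mu_j(\gamma)/\mu_l(\gamma)$, and the coefficients in
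$$I-\gamma_jM=\sum_{l\ne j}(\gamma_l-\gamma_jh_l)M_l$$
are nonnegative, the coefficient of $M_0$ being positive. So $I-\gamma_jM$ is a multiple of $\Psi^{-1/2}\Psi(\gamma')\Psi^{-1/2}$ for some $\gamma'\ge0$ with $\gamma_j'=0$.

Rescale this matrix to have trace $n$, and call it $I+\Delta$. Then
$$\sigma^2\equiv p_*\|\Delta\|_F^2/2\le(1+o(1))\mu_j(\gamma)^2.$$
By Lemma A.3, along any subsequence on which $\sigma$ converges, the log-likelihood ratio $\ell$ of the flag is asymptotically $\mathcal N(-\sigma^2/2,\sigma^2)$. The sum of the two error probabilities of an invariant rule is at least $\mathrm E\min(1,e^\ell)=2\Phi(-\sigma/2)+o(1)$. ∎

*Proof of Theorem 2.3(ii) and (iii).* If $p\ge n$, the subspace is $\mathbb R^n$. An affine invariant rule then ignores the data, and it selects one of the $2^K$ models with probability at most $2^{-K}$.

In the remaining cases, let $p_e=p_*$ for the flag and $p_e=p(1-p/n)$ for the subspace. Since $\mathcal G(\mu)$ shrinks as $\mu$ grows, we may assume that
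$$\sigma\equiv\mu\sqrt{p_e/p_*}=(1-\epsilon)\sqrt{8\log K}.$$

*Step 1: nearly orthogonal directions.* Let $F_j^*=V_j^{-1/2}\sum_l(G^{-1})_{jl}F_l$. These matrices have trace zero and unit norm, and $\langle F_j^*,F_l\rangle=\delta_{jl}V_j^{-1/2}$. Their Gram matrix $\Omega$ has unit diagonal and satisfies $\|\Omega\|\le1/\lambda$. Thus $\|\Omega-I\|\le1/\lambda$.

We use the paving theorem of Marcus, Spielman and Srivastava (2015, Theorem 6.1). It states that the index set of a symmetric matrix with zero diagonal can be split into at most $\lceil6/\alpha\rceil^4$ blocks, such that each diagonal block has norm at most $\alpha$ times that of the matrix. Apply it to $\Omega-I$ with $\alpha=\lambda/\log^2K$. The largest block $J$ satisfies
$$|J|=K^{1-o(1)},\qquad\|\Omega_{JJ}-I\|\le\log^{-2}K.$$

For $j\in J$, put $E_j=\sum_{i\in J}(\Omega_{JJ}^{-1})_{ij}F_i^*$. For $i,j\in J$ and any $l$, we have

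$$\langle F_i^*,E_j\rangle=\delta_{ij},\qquad\langle E_i,E_j\rangle=\delta_{ij}+O(\log^{-2}K),\qquad\sum_{j\in J}\langle F_l^*,E_j\rangle^2\le4/\lambda^2. \tag{16}$$

*Step 2: a family of models.* For $\omega\in\{-1,1\}^J$, define
$$\nu_l=\bar\nu_l+\frac\mu2\sum_{j\in J}\omega_j\langle F_l^*,E_j\rangle,\qquad g_l=\nu_l\sqrt{2V_l/p_*},\qquad A(\omega)=I+\sum_lg_lF_l,$$
where $\bar\nu_l=\mu/2$ for $l\in J$ and $\bar\nu_l=n^{\delta/2}/2$ otherwise. For $l\in J$, the number $\nu_l$ equals $\mu$ if $\omega_l=1$ and $0$ if $\omega_l=-1$.

Call $\omega$ *good* if $|\nu_l-\bar\nu_l|\le n^{\delta/2}/10$ for all $l\notin J$. By (16) and Hoeffding's inequality, a fraction $1-o(1)$ of all $\omega$ are good.

Let $\omega$ be good. As in (15), $\|A(\omega)-I\|\le n^{-\delta/3}$, and $g_0\equiv1-\sum_lg_l/n$ lies in $[1-o(1),1]$. Consequently $A(\omega)=g_0\Psi(\gamma)$, where $\gamma=(g_1,\dots,g_K)/g_0$ belongs to $\mathcal G(\mu)$. Different good vectors $\omega$ give different sets $J_*$.

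Let $\omega^j$ be $\omega$ with its $j$th sign changed. Comparing inner products with all the $F_l^*$ gives
$$A(\omega^j)=A(\omega)-\omega_j\mu\sqrt{2/p_*}\,E_j.$$
This matrix is positive definite, whether or not $\omega^j$ is good.

*Step 3: some neighbor is much more likely than the truth.* Fix a good $\omega$ as the truth. Rescale $A(\omega)^{-1/2}A(\omega^j)A(\omega)^{-1/2}$ to have trace $n$, and call it $I+\Delta_j$. Then $\Delta_j$ has trace zero, and in Frobenius norm
$$\Delta_j=-\omega_j\mu\sqrt{2/p_*}\,\{E_j+O(n^{-\delta/3})\}.$$
Thus $\sigma_j^2\equiv p_e\|\Delta_j\|_F^2/2=(1+o(1))\sigma^2$. By (16), the cosine between $\Delta_i$ and $\Delta_j$ is $o(1/\log K)$ for $i\ne j$.

With $\Lambda$ as in Lemma A.3, put $\zeta_j=\Lambda(\Delta_j)/\sigma_j$. That lemma and the linearity of $\Lambda$ give

$$\mathrm E\,e^{a\zeta_i+b\zeta_j}=(1+o(1))e^{(a^2+b^2)/2}\qquad(i\ne j,\ \ |a|,|b|\le3\sqrt{\log K}). \tag{17}$$

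We now use a truncated second moment. Take $a=(1-\epsilon/2)\sqrt{2\log K}$ and $h=\sqrt a$, and let
$$\mathcal W=\frac1{|J|}\sum_{j\in J}e^{a\zeta_j-a^2/2}\,\mathbf 1\{|\zeta_j-a|\le h\}.$$
By (17) at $(a\pm1,0)$, the truncation removes at most $Ce^{-h}$ from the mean of each term. So $\mathrm E\,\mathcal W\to1$. Treating the off-diagonal and diagonal terms separately, (17) also gives
$$\mathrm E\,\mathcal W^2\le1+o(1)+Ce^{a^2/2+ah}/|J|=1+o(1).$$
Hence $\mathcal W>0$ with probability tending to one, and then some $\zeta_j$ is at least $a-h$.

By Lemma A.3 and a union bound, the log-likelihood ratio of $\omega^j$ to $\omega$ equals $\sigma_j\zeta_j-\sigma_j^2/2+o(1)$ for all $j\in J$, with probability tending to one. Since $\sigma/2=(1-\epsilon)\sqrt{2\log K}$, the largest of these ratios exceeds $c\log K$, for some $c=c(\epsilon)>0$. The estimates are uniform over good $\omega$.

*Step 4: the error probability.* Let $f_\omega$ be the density of the invariant statistic. Let $\bar f$ be the sum of $f_\omega$ over all good $\omega$ and their neighbors, so that $\int\bar f\le2^{|J|}$. By Step 3, $f_\omega\le K^{-c}\bar f$ outside a set of $f_\omega$-probability $o(1)$.

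A rule can be correct for at most one good $\omega$ at a time. Its success probability, averaged over the good $\omega$, is therefore at most $o(1)+2K^{-c}$. This proves (10). ∎

### 3.3 Proof of Theorem 2.4

Replacing $Y$ by $Y\Sigma^{-1/2}$, we may take $\Sigma=I$. Put $Z=HY$. Then $S=\Xi'\Xi$ for an $(n-r)\times p$ standard normal matrix $\Xi$ independent of $Z$. We have
$$\mathrm ES^{-1}=I/(n-r-p-1),\qquad \mathrm EZZ'=pX\Theta X'+pH.$$
Since $x_l'A_jx_l=\delta_{jl}$, it follows that $\mathrm E\widetilde\gamma_j=\Theta_{jj}+b_j$. Also $\|A_j\|_F^2=v_j$.

The matrix $Z-\mathrm EZ$ is the image of a standard normal vector $z$ under a linear map of norm at most $\sqrt L$. A net argument for $Z$ and the singular value bounds for $\Xi$ show that the event
$$\mathcal E=\{\|Z\|^2\le CLn,\quad cnI\le S\le CnI\}$$
has probability at least $1-e^{-cn}$.

Let $\varphi=\langle A_j,ZS^{-1}Z'\rangle$. For two points of $\mathcal E$, the identity $S_1^{-1}-S_2^{-1}=S_1^{-1}(S_2-S_1)S_2^{-1}$ gives
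$$|\varphi_1-\varphi_2|\le CL\sqrt{v_j/n}\,\big(\|z_1-z_2\|+\|\Xi_1-\Xi_2\|_F\big).$$
Extend $\varphi$ from $\mathcal E$ to the whole space, keeping its Lipschitz constant and its supremum on $\mathcal E$. Both $\varphi$ and the extension have $L^2$ norm at most $L\sqrt{v_j}\,n^C$. By the Cauchy–Schwarz inequality, their means differ by at most $L\sqrt{v_j}\,e^{-cn}$ for large $n$.

Gaussian concentration now yields, for $x\ge1$,
$$P\big(|\widetilde\gamma_j-\Theta_{jj}-b_j|>CLx\sqrt{v_j/n}\big)\le2e^{-x^2}+e^{-cn}.$$
Take $x=\sqrt{2\log K}$ and a union bound over $j$. ∎

## 4 Two collinear designs

### 4.1 Exact linear relations

The multicollinear experiment of Srivastava and Kubokawa (2010) uses relations such as $x_3=0.3x_1+0.7x_2$ plus a small perturbation. Remove the perturbation, let $x_1$ and $x_2$ be orthonormal, and rescale $x_3$ to unit length. All three variance inflation factors are then infinite.

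With $a=9/58$ and $b=49/58$, the diagonal of $(R\circ R)^{-1}$ is
$$\Big(\frac{1+b}{2b},\ \frac{1+a}{2a},\ \frac1{2ab}\Big)\approx(1.09,\ 3.72,\ 3.81).$$
Repeat this triple in mutually orthogonal planes, with $r\le n/2$. Any design satisfies $G\ge(1-r/n)R\circ R$, so (9) holds, and the $V_j$ equal the numbers above up to $O(1/n)$. Exact collinearity thus raises each threshold by a factor of less than two, compared with an orthogonal design.

There is also a gain when $R$ is nonsingular. Let $w$ be the vector in the range of $X$ with $w'x_l=\delta_{jl}$, so that $\|w\|^2=(R^{-1})_{jj}$. The matrix $B=(x_jw'+wx_j')/2$ satisfies $x_l'Bx_l=\delta_{jl}$. Since $A_j$ is the smallest such matrix in Frobenius norm,
$$v_j\le\|B\|_F^2=\{1+(R^{-1})_{jj}\}/2.$$
The classical noncentrality divides $\gamma_j$ by $(R^{-1})_{jj}$, whereas $\widetilde\gamma_j$ divides it only by $\sqrt{v_j}$.

### 4.2 More true variables than observations

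Take a simple graph on the $n$ units with maximal degree at most $n^{1/2-\delta}$. Give each edge $\{a,b\}$ the regressor $(e_a+e_b)/\sqrt2$, where $e_a$ is the $a$th coordinate vector. Then $\|R\|\le n^{1/2-\delta}$. The off-diagonal entries of $\sum_jh_jF_j$ show that $G\ge I/2$.

Hence (9) holds with $V_j\le2$, while $K$ may be of order $n^{3/2-\delta}$. By Theorem 2.3, any subset of these variables is identified from $n$ observations when the signals lie in the stated range, whatever $\Sigma$ is.

The exponent $3/2$ is the natural limit for the signal (6). For every design,
$$\sum_{j\ge1}\gamma_jD_j(\Psi^{-1/2})\le\sum_{j\ge1}\gamma_jx_j'\Psi^{-1}x_j\le n.$$
So at most $n\sqrt{p_*/2}/\mu$ variables can have standardized signal $\mu$ or more.

## 5 Concluding remarks

Under the ridge model (2) and the design conditions (9), the cost of multicollinearity is given by the inverse of the centered Hadamard square. The unknown covariance enters only through $p_*$, which stays of order $n$ when $p$ reaches or exceeds $n$. The step-down criterion attains the resulting threshold. Its value depends on the order of the responses, but its distribution does not.

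The results have three limits. First, the exact constant is proved only under (2). For fixed or non-proportional coefficients, Theorem 2.4 gives a sufficient condition with an unspecified constant. Second, the threshold is minimax over all subsets, and a known sparsity bound may allow a lower one. Third, beyond rank $o(n/\log n)$, Theorem 2.1 needs an accurate working matrix. We have not shown how to construct one when such a design carries arbitrarily strong signals.

## A Appendix

**Lemma A.1** *Let $A$ be a symmetric $d\times d$ matrix with $\operatorname{tr}A=d$ and $\|A-I\|\le\eta\le1/2$. Let $u$ be the direction of a $\mathcal N_d(0,A)$ vector, and let $B$ be symmetric with $\|B\|_F\le1$. Put $\zeta=d\,u'Bu-\langle B,A\rangle$. There are absolute constants $c,C$ such that, for $|s|\le c$,*
$$\log\mathrm E\,e^{s\zeta}\le C\eta|s|/\sqrt d+(1+C\eta+C|s|)s^2.$$

**Proof.** Let $z$ be standard normal and $v=z/\|z\|$. Then $\zeta$ is distributed as $d\,v'Mv/v'Av$, where
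$$M=A^{1/2}\{B-\langle B,A\rangle I/d\}A^{1/2}.$$
We have $\operatorname{tr}M=0$. Since $|\langle B,A-I\rangle|\le\eta\sqrt d$, we also have $\|M\|_F\le(1+\eta)^2$.

The variables $\|z\|$ and $v$ are independent. So, for any symmetric $M$ of trace zero and any integer $m\ge1$,
$$\mathrm E|d\,v'Mv|^m\le\mathrm E|z'Mz|^m\le m!\,(C\|M\|_F)^m,\qquad \mathrm E(d\,v'Mv)^2\le2\|M\|_F^2.$$
As $v'Av\ge1-\eta$, we get $\mathrm E\zeta^2\le2(1+C\eta)$ and $\mathrm E|\zeta|^m\le m!\,C^m$.

Applying the second bound to $A-I$ gives $\mathrm E(v'Av-1)^2\le2\eta^2/d$. Since $\mathrm E\,v'Mv=0$, the Cauchy–Schwarz inequality yields $|\mathrm E\zeta|\le C\eta/\sqrt d$. Expanding the exponential proves the claim. ∎

The next two proofs use the following result of Huang and Tropp (2021, Theorem 1.1), applied to $SO(n)$ with the Frobenius metric, whose Ricci curvature is $(n-2)/4$. Let $f$ be a smooth function on $SO(n)$, $n\ge3$, with values in the $m\times m$ symmetric matrices. Suppose that $\|\sum_i(\partial_if)^2\|\le v$ everywhere, where the derivatives are taken along an orthonormal basis of the tangent space. Then, under Haar measure,

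$$P(\|f-\mathrm Ef\|\ge x)\le2m\exp(-cnx^2/v). \tag{18}$$

Let $P$ be the projection onto $d$ specified columns $o_a$ of the Haar matrix. The nonzero derivatives $\partial_iP$ are the matrices $\pm(o_ao_b'+o_bo_a')/\sqrt2$, with $o_a$ in the range of $P$ and $o_b$ in its kernel. They are orthonormal.

Put $b=d(n-d)/\{n(n-1)(n+2)\}\le1/n$. The moments $\mathrm EP_{11}^2=d(d+2)/\{n(n+2)\}$ and $\mathrm EP_{12}^2=b$ give, after diagonalizing $B$,

$$\mathrm E\|PBP\|_F^2=\{d^2/n^2+(1-2/n)b\}\|B\|_F^2+b(\operatorname{tr}B)^2. \tag{19}$$

**Lemma A.2** *Let $\mathcal L$ be a space of $n\times n$ symmetric matrices with orthonormal basis $(B_i)$, and let $\kappa=\|\sum_iB_i^2\|$. With probability at least $1-2n^2\exp(-cnx^2/\kappa)$,*
$$\|PBP\|_F^2\ge(d^2/n^2-x)\|B\|_F^2\qquad\text{for all }B\in\mathcal L.$$

**Proof.** Let $f$ have entries $f_{jl}=\operatorname{tr}(B_jPB_lP)$. By (19), $\mathrm Ef\ge(d/n)^2I$. Moreover,
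$$\partial_if_{jl}=\langle\partial_iP,\ B_jPB_l+B_lPB_j\rangle.$$
For a unit vector $h$ and $B=\sum_jh_jB_j$, Bessel's inequality gives
$$h'\sum_i(\partial_if)^2h\le\sum_l\|BPB_l+B_lPB\|_F^2\le4\sum_l\operatorname{tr}(BPB_l^2PB)\le4\kappa.$$
Now apply (18). ∎

**Lemma A.3** *Consider the flag, with $p_e=p_*$, or the subspace when $p<n$, with $p_e=p(1-p/n)$. Let $\ell(A)$ be the log-likelihood ratio of this statistic for $\Psi=A$ against $\Psi=I$. There is a random linear functional $\Lambda$ with the following properties under $\Psi=I$. They hold uniformly over symmetric $\Delta$ with $\operatorname{tr}\Delta=0$ and $\|\Delta\|_F^2\le C\log n/n$, for any fixed $C$.*

(a) *$|\ell(I+\Delta)-\Lambda(\Delta)+p_e\|\Delta\|_F^2/4|\le n^{-1/4}$, except with probability at most $\exp(-n^{1/3})$.*

(b) *$\mathrm E\,e^{\Lambda(\Delta)}=\exp\{p_e\|\Delta\|_F^2/4+o(1)\}$.*

**Proof.** Let $A_t=Q_t'AQ_t$ and $P_t=Q_tQ_t'$, with $Q_t$ as in Section 2.1, now for all $t\le\min(p+1,n)$. By (11), the conditional density of the direction $u$ of $Q_t'y_t$, relative to the uniform law, is $|A_t|^{-1/2}(u'A_t^{-1}u)^{-d_t/2}$. Also $u'A_t^{-1}u=|A_{t+1}|/|A_t|$. Hence, for the flag, with $m=\min(p,n-1)$,
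$$\ell(A)=\frac{n-1}2\log|A|-\sum_{t=2}^m\log|A_t|-\frac{n-m+1}2\log|A_{m+1}|.$$

The subspace, with orthonormal basis $U$, has the matrix angular Gaussian density $|A|^{-p/2}|U'A^{-1}U|^{-n/2}$ (Chikuse, 1990). Since $|U'A^{-1}U|=|A_{p+1}|/|A|$, this gives
$$\ell(A)=\frac{n-p}2\log|A|-\frac n2\log|A_{p+1}|.$$

In both cases $\ell(A)=\sum_tc_t\log|A_t|$ with $\sum_t|c_t|\le2n$. By (4) and direct summation, $\sum_tc_t\theta_t^2=p_e/2+O(1)$. Taylor's formula gives
$$\ell(I+\Delta)=\Lambda(\Delta)-q/2+O(n\|\Delta\|_F^3),$$
where
$$\Lambda(\Delta)=\sum_tc_t\langle P_t,\Delta\rangle,\qquad q=\sum_tc_t\|P_t\Delta P_t\|_F^2.$$

Under $\Psi=I$, the flag is generated by the columns of a Haar matrix. Thus $\mathrm E\Lambda(\Delta)=0$, and (19) gives $\mathrm Eq=\{p_e/2+O(1)\}\|\Delta\|_F^2$. The gradients of $\Lambda(\Delta)$ and $q$ on $SO(n)$ have norms at most $2n\|\Delta\|_F$ and $4n\|\Delta\|_F^2$. Part (a) follows from (18) applied to $q$.

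Applied to $\Lambda(\Delta)$, (18) shows that $\mathrm E\,e^{2\Lambda(\Delta)}\le n^{O(1)}$. Since $|q|=O(\log n)$, also $\mathrm E\,e^{2\ell(I+\Delta)}\le n^{O(1)}$. By the Cauchy–Schwarz inequality, the exceptional event in (a) contributes $o(1)$ to the means of both $e^{\ell(I+\Delta)}$ and $\exp\{\Lambda(\Delta)-p_e\|\Delta\|_F^2/4\}$. Off that event their ratio is $1+o(1)$. The first has mean one, which proves (b). ∎
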